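# Alignment for Free: Isotropic Zeroth-Order Optimization Adapts to the Gaussian Width of the Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Many zeroth-order (ZO) methods for fine-tuning large language models (LLMs) spend function evaluations on learning sparse or low-rank gradient structure, in order to avoid paying for the number of parameters $d$. We prove that the unmodified two-point Gaussian method already exploits this structure. On every smooth, possibly non-convex objective, it finds an $\varepsilon$-stationary point at the first-order cost multiplied by $k$, the squared Gaussian width of the normalized set of gradients. The singular vectors or support of the gradient may change from point to point. The dimension appears in neither the rate, the step size nor the perturbation radius. For $m\times n$ gradients of rank $r$ up to a relative tail $\delta$, we get $k\lesssim r(m+n)+\delta^2mn$. When $\delta^2\lesssim r/\min(m,n)$, this is minimax optimal among all algorithms in the range covered by known lower bounds. We also prove a lower bound that is tight for every symmetric convex set of gradients of unknown orientation, at a fixed normalized initial gap.

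## 1 Introduction

ZO optimization fine-tunes a model with forward passes alone. The standard method, known in this setting as MeZO (Malladi et al., 2023), perturbs all parameters along an isotropic Gaussian direction. Its gradient estimate has variance proportional to $d$, and its classical complexity is $d$ times that of stochastic gradient descent (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017).

Gradients of LLMs are often close to low rank, and many methods shape their perturbations accordingly (Chen et al., 2024; Yu et al., 2024). P-GAP (Mi et al., 2025) estimates the leading singular subspaces from random probes and aligns later perturbations with the projected gradient. Its convergence theorem, however, requires a number of probes per refresh that is proportional to $d$. Methods that reconstruct each gradient by compressed sensing do have guarantees below $d$ (Cai et al., 2022; Qiu & Tong, 2024; Allen et al., 2026). All of these approaches treat structure as something to be built into the algorithm. We examine this premise through two questions.

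**Q1: *How many evaluations do isotropic perturbations need when the gradients are structured, but the structure moves and is never estimated?***

**Q2: *How much can aligned perturbations save once all probes are counted?***

Our contributions are as follows.

- **The width replaces the dimension (Theorem 1).** The two-point method needs $O\big(k(1+L\Delta/\varepsilon^2)(1+\sigma^2/\varepsilon^2)\big)$ evaluations, where $k$ is the squared width of the gradients. No Hessian trace bound or fixed subspace is assumed. The mini-batch noise needs no structure, and the sample losses need not be smooth.
- **Exact structure costs only its dimension (Theorem 2).** If each sample gradient ranges over a $k$-dimensional set, the same bound holds. For $s$-sparse gradients with moving support the factor is $O(s)$, with no logarithm.
- **Limits of alignment (Corollary 2 and Theorem 3).** For low-rank gradients with a light tail, no algorithm improves the worst-case rate by more than a constant. For every symmetric convex gradient set, the width is necessary when the orientation is unknown.

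## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\mathbb B$ for the unit ball. The vector $z$ has law $\mathcal N(0,I_d)$. For a compact set $K$, let $h_K(x)=\max_{v\in K}\langle v,x\rangle$ and $w(K)=\mathbb E h_K(z)$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

**Zeroth-order Optimization for LLMs.** We minimize $f(x)=\mathbb E_\xi F(x;\xi)$ over $\mathbb R^d$, where $\xi$ is a mini-batch.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. Each $F(\cdot;\xi)$ is locally Lipschitz, and for almost every $x$,
$$\mathbb E_\xi\|\nabla F(x;\xi)\|^2\le\|\nabla f(x)\|^2+\sigma^2 .$$

The last inequality is the usual variance bound. With independent samples $\xi_t$ and directions $z_t\sim\mathcal N(0,I_d)$, the two-point method is
$$
\rho_t=\frac{F(x_t+\mu z_t;\xi_t)-F(x_t-\mu z_t;\xi_t)}{2\mu},\qquad x_{t+1}=x_t-\eta\rho_tz_t. \tag{1}
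$$

## 3 Methodology

We leave algorithm (1) unchanged. Its error is large in Euclidean norm, so we measure it by how strongly it correlates with gradients of $f$.

### 3.1 The Width of the Gradients

**Definition 1.** For $\Gamma\subset\mathbb R^d$ and $\varepsilon>0$, set
$$
p_\Gamma(h)=\sup_{v\in\Gamma}\frac{|\langle v,h\rangle|}{\|v\|+\varepsilon},\qquad k_\varepsilon(\Gamma)=\max\{1,\ \mathbb E\,p_\Gamma(z)^2\}.
$$
We write $k_\varepsilon(f)$ when $\Gamma=\nabla f(\mathbb R^d)$.

The function $p_\Gamma$ is a seminorm bounded by $\|\cdot\|$. Hence $k_\varepsilon(f)$ is defined for every smooth $f$ and lies in $[1,d]$.

### 3.2 Convergence without Alignment

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, let $k\ge k_\varepsilon(f)$, and run (1) with*
$$
0<\eta\le\frac{c\,\varepsilon^2}{Lk(\varepsilon^2+\sigma^2)},\qquad 0<\mu\le\frac{c\,\varepsilon}{L\sqrt k}. \tag{2}
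$$
*Then for every $T\ge1/(\eta L)$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+\varepsilon^2. \tag{3}
$$
*With the largest allowed step size, a uniformly chosen iterate $\hat x$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le2\varepsilon^2$ after*
$$
O\!\left(k\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right)
$$
*evaluations.*

The algorithm uses only the number $k$, and never the set $\Gamma$. The proof has three parts.

1. A displacement $h$ with small $p_\Gamma(h)$ barely changes the gradient, however large $\|h\|$ is (Lemma 1).
2. The estimation error accumulated over $N$ steps has $p_\Gamma$-size of order $\sqrt{kN}$, although its Euclidean size can be of order $\sqrt{dN}$ (Lemma 4). The difficulty is that $\rho_t$ depends on $z_t$. We remove this dependence by a transport inequality.
3. Over a window of about $1/(\eta L)$ steps, the method therefore behaves like one step of gradient descent (Lemma 5).

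### 3.3 Exact Structure in the Sample Gradients

An average of low-rank sample gradients can have full rank. Exact structure nevertheless remains useful after averaging.

**Theorem 2.** *Let Assumption 1 hold and let $k\ge1$ be an integer. Suppose that every $\nabla F(\cdot;\xi)$ is $L$-Lipschitz and that its range has zero $(k+1)$-dimensional Hausdorff measure. Then (3) holds for $\eta$ as in (2) and $0<\mu\le c\varepsilon/(Ld^2)$.*

One may take $k=s$ for $s$-sparse gradients and $k=r(m+n)$ for gradients of rank at most $r$. If an $m\times n$ weight matrix is applied to $r$ tokens, its sample gradient is a sum of $r$ outer products. Under the smoothness hypothesis, such a layer contributes at most $r(m+n)$ to $k$.

## 4 Results

### 4.1 Results on low-rank and compressible gradients

**Corollary 1.** *If every gradient $G$ of $f$ satisfies the condition on the left, then $k_\varepsilon(f)$ is at most an absolute constant times the quantity on the right. Here $s,r\ge1$, and $G_r$ is a best rank-$r$ approximation of $G$.*

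| | Condition | Bound |
|---|---|---|
| (a) | $G\in\mathbb R^{m\times n}$, $\lVert G\rVert_*\le\sqrt s\,\lVert G\rVert$ | $s(m+n)$ |
| (b) | $G\in\mathbb R^{m\times n}$, $\lVert G-G_r\rVert\le\delta\lVert G\rVert$ | $r(m+n)+\delta^2mn$ |
| (c) | $G\in\mathbb R^{m\times n}$, $\lVert G\rVert_*\le\Lambda$ | $1+(m+n)\Lambda^2/\varepsilon^2$ |
| (d) | $G\in\mathbb R^d$, $\lVert G\rVert_1\le\sqrt s\,\lVert G\rVert$ | $s\log(2d)$ |
| (e) | $G\in\mathbb R^{n\times n\times n}$, tensor nuclear norm at most $\sqrt s\,\lVert G\rVert$ | $sn$ |

*Proof.* By norm duality, $p_\Gamma(Z)$ is bounded in the five cases by
$$\sqrt s\|Z\|_{\rm op},\quad \sqrt r\|Z\|_{\rm op}+\delta\|Z\|,\quad \Lambda\|Z\|_{\rm op}/\varepsilon,\quad \sqrt s\|Z\|_\infty,\quad \sqrt s\|Z\|_{\rm op}.$$
For Gaussian $Z$, the standard estimates are $\mathbb E\|Z\|_{\rm op}^2\lesssim m+n$ for matrices, $\mathbb E\|Z\|_{\rm op}^2\lesssim n$ for three-way tensors, and $\mathbb E\|Z\|_\infty^2\lesssim\log(2d)$. ∎

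If each layer satisfies (a) or (b), the bounds add over the layers, by the Cauchy–Schwarz inequality.

Condition (b) is the assumption of Allen et al. (2026). With noiseless directional derivatives, they prove a factor $r(m+n)$ for iterative hard thresholding when $\delta^2\lesssim r/\min(m,n)$, and a factor $mn$ for the isotropic estimator. Corollary 1 shows that the isotropic method attains $r(m+n)$ throughout that range. It does so without reconstruction and with mini-batch noise.

### 4.2 Optimality among all algorithms

We use two lower bounds of Xia & Yuan (2026). They concern randomized adaptive algorithms that find $\|\nabla f\|\le\varepsilon$ with probability $2/3$, for $L$-smooth objectives on $\mathbb R^D$ with gap at most $\Delta$, where $\varepsilon^2\le cL\Delta$.

- With exact values and $D\ge C\frac{L\Delta}{\varepsilon^2}\log(2+\frac{L\Delta}{\varepsilon^2})$, the algorithm needs $\Omega(DL\Delta/\varepsilon^2)$ evaluations.
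- Suppose the samples have mean squared Lipschitz constant at most $\sigma^2$, where $\sigma^2\ge L\Delta$, and $D\ge C\frac{L\Delta}{\varepsilon^2}\log(2+\frac{L\Delta\sigma^2}{\varepsilon^4})$. Then the algorithm needs $\Omega(DL\Delta\sigma^2/\varepsilon^4)$ evaluations, even if it reuses samples.

**Corollary 2.** *Let $1\le r\le\min(m,n)$ be an integer and $D=r\max(m,n)$. Consider class (a) with $s=r$, or class (b) with $\delta^2\lesssim r/\min(m,n)$. In the two parameter ranges above, the minimax complexities are respectively*
$$
\Theta\!\left(\frac{r(m+n)L\Delta}{\varepsilon^2}\right)\qquad\text{and}\qquad\Theta\!\left(\frac{r(m+n)L\Delta\sigma^2}{\varepsilon^4}\right),
$$
*and method (1) attains both. For $s$-sparse gradients and exact values, in the first range with $D=s$, the complexity is $\Theta(sL\Delta/\varepsilon^2)$.*

*Proof.* Each class of gradients contains a $D$-dimensional subspace, obtained by fixing $r$ rows, $r$ columns or $s$ coordinates. Compose the hard instances with the projection onto this subspace. They then satisfy Assumption 1 and belong to the class. An algorithm for the composed instances gives one for the original instances. The upper bounds follow from Theorems 1 and 2 at accuracy $\varepsilon/3$ and Markov's inequality. ∎

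This corollary covers every way of learning or aligning perturbations, including P-GAP.

### 4.3 Optimality for every convex geometry

**Theorem 3.** *Let $\Gamma$ and $k$ be either*

1. *a compact symmetric convex set containing a vector of norm $8\varepsilon$, with $k=k_\varepsilon(\Gamma)$; or*
2. *the set of matrices satisfying (b), where $1\le r\le\min(m,n)$ and $0\le\delta\le1$, with $k=r(m+n)+\delta^2mn$.*

*Suppose $k\ge C$. For all $L>0$ and $\sigma\ge0$, there is an instance satisfying Assumption 1 with $x_0=0$, $\Delta=21\varepsilon^2/L$ and $\nabla f(\mathbb R^d)\subset\Gamma$, for which the following holds.*

*Rotate the instance by a uniformly random orthogonal map of $\mathbb R^d$. Any algorithm that uses*
$$T\le ck(1+\sigma^2/\varepsilon^2)$$
*fresh samples, with two adaptive evaluations of each, returns a point of gradient norm at least $3.5\varepsilon$ with probability at least $3/4$.*

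Theorem 1 matches this bound for every such $\Gamma$, since the width is invariant under rotation. For a rotation-invariant algorithm, the lower bound holds on the unrotated instance. This includes schemes that start from isotropic probes and adapt their sampling direction or covariance without reference to a basis.

**Remark (when alignment helps).** A method that uses the matrix structure can remove the term $\delta^2mn$. Suppose (b) holds with $\delta\le1/2$, $r\ge2$ and $2r+1\le\min(m,n)$. Draw a Gaussian matrix $\Omega$ with $2r+1$ columns, orthonormalize $G\Omega$ to obtain $Q$, and compute $Q^\top G$. This takes $(2r+1)(m+n)$ noiseless directional derivatives.

Theorem 10.5 of Halko et al. (2011) gives $\mathbb E\|G-QQ^\top G\|\le\sqrt2\,\delta\|G\|$, and hence $\mathbb E\|QQ^\top G\|^2\ge\|G\|^2/4$. The step $-QQ^\top G/L$ therefore decreases $f$ by at least $\|G\|^2/(8L)$ in expectation. At $L\Delta\asymp\varepsilon^2$, this improves on every rotation-invariant method by a factor of order
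$$1+\delta^2\min(m,n)/r .$$
Within class (b), the worst-case benefit of alignment thus comes from a heavy spectral tail.

## 5 Related Work

**Structured gradients.** Balasubramanian & Ghadimi (2018) proposed that plain ZO descent adapts to sparse gradients. Cai et al. (2022) showed that their analysis requires a fixed support, and obtained a factor $s\log d$ by compressed sensing. Qiu & Tong (2024) obtained $s\log\log(d/s)$ by adaptive sensing, also for approximately sparse gradients. Theorem 2 establishes the proposed adaptivity for moving supports, with factor $s$. Golovin et al. (2020) treat a fixed unknown subspace, and Ma & Huang (2025) introduce the directional alignment used by P-GAP. Züge et al. (2023) observed, with an analysis of linear networks, that weight perturbation can compete with node perturbation. Our consequence for token-wise layers is in the same spirit.

**Curvature conditions.** Malladi et al. (2023) and Yue et al. (2023) replace $d$ by an effective rank of the Hessian. Akiyama (2026) requires only a pointwise bound on its trace norm, and Peng et al. (2026) give related upper and lower bounds. Theorem 2 reduces exact gradient structure to a condition of this kind, and its descent step is a mini-batch variant of those results.

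Theorem 1 is incomparable with them. The Moreau envelope of $\Lambda\|W\|_{\rm op}$ satisfies (c), although its Hessian is $L$ times the identity near zero. Conversely, a strongly convex function has $k_\varepsilon=d$ even if its Hessian trace is small.

**Gaussian width.** Width governs structured recovery (Chandrasekaran et al., 2012), and Banerjee et al. (2024) use the width of loss gradients to control generalization and sample reuse. Lemma 4 is a martingale relative of the multiplier inequalities of Mendelson (2016). Our lower bound combines the classical hidden-rotation argument (Nemirovski & Yudin, 1983) with escape from a random subspace (Gordon, 1988), which Larsen et al. (2022) applied to subspace training.

## 6 Conclusion

Isotropic perturbations attain the query savings of gradient recovery without recovering any gradient. For low-rank gradients with a light tail, they are minimax optimal. Our hypotheses are global, the constants are not optimized, and the optimality statements are worst-case. They do not exclude the practical speedups reported for aligned methods. Theorem 3 also fixes $L\Delta/\varepsilon^2$, so it does not determine the dependence on that ratio for each geometry.

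## A Appendix

### A.1 Convergence Analysis

#### A.1.1 Global notation

Write $p=p_{\nabla f(\mathbb R^d)}$ and $a(x)=\|\nabla f(x)\|+\varepsilon$. Then
$$
|\langle\nabla f(x),h\rangle|\le a(x)p(h),\qquad p(h)\le\|h\|,\qquad \mathbb Ep(z)^2\le k.
$$
Let $f_\mu(x)=\mathbb Ef(x+\mu z)$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We take $c=\kappa^2$ in (2), where $\kappa\le1/121$ is a small absolute constant. No constant $C$ in Section A.1 depends on $\kappa$.

If $\nabla\phi$ is $2L$-Lipschitz, Taylor expansion at the points $x\pm Re$, for unit vectors $e$, gives the Landau-type inequality
$$
\|\nabla\phi(x)\|\le\frac1R\sup_{\|y-x\|\le R}|\phi(y)|+LR\qquad(R>0). \tag{4}
$$

#### A.1.2 Stability of the gradient

**Lemma 1.** *For all $x,h$ and $\theta\in(0,1]$,*
$$
\|\nabla f(x+h)-\nabla f(x)\|\le\theta a(x)+\frac{10}{\theta}Lp(h),
$$
$$
|f(x+h)-f(x)|\le\big(2a(x)+10Lp(h)\big)p(h).
$$

*Proof.* Put $a=a(x)$, $b=Lp(h)$ and $H=\max_{0\le\lambda\le1}\|\nabla f(x+\lambda h)-\nabla f(x)\|$. For $\lambda\in[0,1]$, the function $\phi(y)=f(y+\lambda h)-f(y)$ has a $2L$-Lipschitz gradient. Moreover,
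$$
|\phi(y)|\le\int_0^\lambda a(y+th)\,p(h)\,dt\le\big(a+H+L\|y-x\|\big)p(h). \tag{5}
$$
Apply (4), maximize over $\lambda$ and minimize over $R$. This gives
$$
H\le2\sqrt{b(a+H)}+b\le2\sqrt{ab}+H/2+3b.
$$
Hence $H\le4\sqrt{ab}+6b\le\theta a+10b/\theta$. The second claim is (5) with $y=x$ and $\lambda=1$, together with this bound at $\theta=1$. ∎

#### A.1.3 Gaussian preliminaries

**Lemma 2 (Adapted Gaussian sums).** *Let $(\mathcal G_j)$ be a filtration and let $\alpha_j$ be square-integrable and $\mathcal G_j$-measurable. Let $z_j'\sim\mathcal N(0,I_d)$ be $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. Then*
$$
\mathbb E\,p\Big(\sum_{j<t}\alpha_jz_j'\Big)^2\le64k\sum_{j<t}\mathbb E\alpha_j^2.
$$

*Proof.* **Step 1 (Time change).** Using independent Brownian bridges, realize each $z_j'$ as the increment of a Brownian motion over $[j,j+1]$. The interpolated sum is a continuous martingale whose quadratic covariation is a scalar process times $I_d$. By the time-change theorem for isotropic martingales (Kallenberg, 2002, Chapter 18), the sum equals $B_\tau$. Here $B$ is a standard Brownian motion and $\tau=\sum_{j<t}\alpha_j^2$ is a stopping time in its filtration.

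**Step 2 (Maximal inequality).** We use the good-$\lambda$ method of Burkholder (1973). Let $S=\sup_{u\le\tau}p(B_u)$. By monotone convergence, we may assume that $\tau$ is bounded, so that $\mathbb ES^2<\infty$.

On the event $\{S>2\lambda,\ \tau\le\lambda^2/(8k)\}$, the process $p(B)$ reaches $\lambda$ before time $\tau$. The subsequent increment of $B$ then exceeds $\lambda$ in $p$ within time $\lambda^2/(8k)$. By the strong Markov property and Doob's inequality for the submartingale $p(B)^2$, the latter has conditional probability at most $1/8$. Thus
$$
\mathbb P(S>2\lambda)\le\tfrac18\mathbb P(S\ge\lambda)+\mathbb P(8k\tau>\lambda^2).
$$
Integrating against $2\lambda\,d\lambda$ gives $\frac14\mathbb ES^2\le\frac18\mathbb ES^2+8k\,\mathbb E\tau$. ∎

**Lemma 3 (Decoupling a scalar from its direction).** *Let $\rho:\mathbb R^d\to\mathbb R$ be odd and locally Lipschitz, with $V^2=\mathbb E\|\nabla\rho(z)\|^2<\infty$. Using additional randomness, one can construct a scalar $\alpha$ and a vector $z'\sim\mathcal N(0,I_d)$ independent of $\alpha$ such that*
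$$
\mathbb E[\alpha\mid z]=\rho(z),\qquad \mathbb E\alpha^2\le CV^2,\qquad \mathbb E\|\alpha(z-z')\|^2\le CV^2.
$$

*Proof.* The case $V=0$ is trivial, so rescale to $V=1$.

**Step 1 (Rounding).** Since $\rho$ is odd, the Gaussian Poincaré inequality gives $\mathbb E\rho^2\le1$. The logarithmic Sobolev inequality (Gross, 1975) then gives
$$\mathbb E\rho^2\log\rho^2\le2+\mathbb E\rho^2\log\mathbb E\rho^2\le2.$$
Round $\rho(z)$ randomly and without bias to an adjacent integer $\alpha$. Since $|\alpha|\le|\rho|+1$,
$$
\mathbb E\alpha^2\le C,\qquad \mathbb E\big[\alpha^2\log(1+|\alpha|)\big]\le C. \tag{6}
$$

**Step 2 (Transport).** Let $\pi_i=\mathbb P(\alpha=i)$. When $\pi_i>0$, the law of $z$ given $\alpha=i$ has density at most $1/\pi_i$ relative to the Gaussian law. Its relative entropy is therefore at most $\log(1/\pi_i)$.

Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. We can therefore construct $z'$, standard Gaussian conditionally on $\alpha=i$, with
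$$
\mathbb E[\|z-z'\|^2\mid\alpha=i]\le2\log(1/\pi_i).
$$
The conditional law of $z'$ does not depend on $i$, so $z'$ is independent of $\alpha$.

**Step 3 (Summation).** Use $\pi\log(1/\pi)\le\pi\log(1/q)+q$ with $q=(1+|i|)^{-4}$. By (6),
$$
\mathbb E\|\alpha(z-z')\|^2\le2\sum_{i\in\mathbb Z}i^2\Big(4\pi_i\log(1+|i|)+(1+|i|)^{-4}\Big)\le C.\qquad∎
$$

#### A.1.4 Two-point estimator

**Lemma 4 (Bias and accumulated noise).** *Under (2), the iterates have finite second moments, and for all $x$,*
$$
\|\nabla f_\mu(x)-\nabla f(x)\|\le11\sqrt\kappa\,a(x). \tag{7}
$$
*Moreover, $W_t=\sum_{j<t}(\rho_jz_j-\nabla f_\mu(x_j))$ satisfies*
$$
\mathbb Ep(W_t)^2\le Ck\sum_{j<t}\big(\mathbb Ea(x_j)^2+\sigma^2\big). \tag{8}
$$

*Proof.* **Step 1 (One query).** Lemma 1 with $\theta=\sqrt\kappa$, together with $L\mu\sqrt k\le\kappa\varepsilon$, gives
$$
\|\nabla f(x+\mu z)-\nabla f(x)\|_{L^2}\le11\sqrt\kappa\,a(x)\le a(x).
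$$
This proves (7).

Given $(x_j,\xi_j)$, the scalar $\rho_j$ is an odd function of $z_j$ with gradient
$$\tfrac12\big(\nabla F(x_j+\mu z_j;\xi_j)+\nabla F(x_j-\mu z_j;\xi_j)\big).$$
Let $V_j^2$ be the Gaussian mean of the squared norm of this gradient. By Assumption 1,
$$
\mathbb E[V_j^2\mid x_j]\le\mathbb E_z\|\nabla f(x_j+\mu z)\|^2+\sigma^2\le4a(x_j)^2+\sigma^2. \tag{9}
$$

**Step 2 (Decoupling).** Apply Lemma 3 conditionally on $(x_j,\xi_j)$, with fresh auxiliary randomness at each step. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). This gives $\alpha_j$, $z_j'$ and $v_j=\alpha_j(z_j-z_j')$, with
$$\alpha_jz_j=\alpha_jz_j'+v_j.$$
The algorithm's trajectory does not depend on the auxiliary randomness.

Jensen's inequality gives $\mathbb E[\|\rho_jz_j\|^2\mid x_j,\xi_j]\le CdV_j^2$. By (9) and induction, all iterates have finite second moments. Gaussian integration by parts shows that $\rho_jz_j$ has conditional mean $\nabla f_\mu(x_j)$ given the past. Since $\alpha_jz_j'$ has conditional mean zero, $v_j$ also has conditional mean $\nabla f_\mu(x_j)$.

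**Step 3 (Summation).** The vector $W_t$ is the conditional expectation, given all pairs $(\xi_j,z_j)$, of
$$
\sum_{j<t}\alpha_jz_j'+\sum_{j<t}\big(v_j-\nabla f_\mu(x_j)\big).
$$
Since $p^2$ is convex, it suffices to bound these two sums.

For the first sum, apply Lemma 2 with $\mathcal G_j$ generated by all earlier randomness together with $(\xi_j,\alpha_j)$. The second sum has orthogonal increments, so its Euclidean second moment is at most $\sum_j\mathbb E\|v_j\|^2$. Using $p\le\|\cdot\|$ and $k\ge1$, we obtain $\mathbb Ep(W_t)^2\le Ck\sum_j\mathbb EV_j^2$. Now (9) gives (8). ∎

#### A.1.5 Descent over one window

Let $N=\lceil1/(100\eta L)\rceil$ and $\gamma=\eta LN$. Since $\eta L\le\kappa^2$, we have $1/100\le\gamma\le1/50$.

**Lemma 5.** *Start (1) at any fixed point $x$, and put $g=\nabla f(x)$ and $a=a(x)$. If $\kappa$ is small enough, then*
$$
\max_{t\le N}\|\nabla f(x_t)-g\|_{L^2}\le\frac a{19},\qquad
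\mathbb Ef(x_N)\le f(x)-\frac{\eta N}4\big(3\|g\|^2-\varepsilon^2\big).
$$

*Proof.* Let $\omega=\max_{t\le N}\|\nabla f(x_t)-g\|_{L^2}$, which is finite by Lemma 4. Put $A=a+\omega$, so that $\|a(x_t)\|_{L^2}\le A$ for $t\le N$.

**Step 1 (Drift and noise).** Write
$$x_t=x+u_t-\eta W_t,\qquad u_t=-\eta\sum_{j<t}\nabla f_\mu(x_j),\qquad b_t=L\eta\,p(W_t).$$
By (7), (8) and (2), for $t\le N$,
$$
L\|u_t\|_{L^2}\le2\gamma A,\qquad
\|b_t\|_{L^2}\le C\sqrt{\gamma\eta Lk}\,(A+\sigma)\le C\kappa A. \tag{10}
$$
The last step uses $\sqrt{\eta Lk}\le\kappa$ and $\sigma\sqrt{\eta Lk}\le\kappa\varepsilon$.

**Step 2 (The gradient stays close).** Apply smoothness to $u_t$, and Lemma 1 with $\theta=\sqrt\kappa$ to $-\eta W_t$:
$$
\|\nabla f(x_t)-g\|\le L\|u_t\|+\sqrt\kappa\,a+10b_t/\sqrt\kappa.
$$
By (10), $\omega\le(2\gamma+C\sqrt\kappa)A\le A/20$ for small $\kappa$. Hence $\omega\le a/19$ and $A\le20a/19$.

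**Step 3 (The loss decreases).** Use smoothness from $x$ to $x+u_N$, and then the second part of Lemma 1 at $x+u_N$:
$$
L\big(f(x_N)-f(x)\big)\le L\langle g,u_N\rangle+\tfrac12L^2\|u_N\|^2+\big(2a+2L\|u_N\|+10b_N\big)b_N.
$$
By (7) and (10), the expectations of the three terms are at most
$$
-\gamma\|g\|^2+\gamma a(\omega+11\sqrt\kappa A),\qquad 2\gamma^2A^2,\qquad C\kappa a^2.
$$
We have $1/19+(1/25)(20/19)^2<1/10$ and $\gamma\ge1/100$. For small $\kappa$, the sum is therefore at most $-\gamma\|g\|^2+\gamma a^2/8$. Finally, use $a^2\le2\|g\|^2+2\varepsilon^2$ and $\gamma/L=\eta N$. ∎

#### A.1.6 Global non-convex convergence

*Proof of Theorem 1.* Let $J=\lceil T/N\rceil$. Since $T\ge1/(\eta L)\ge N$, we have $JN\le2T$. Apply Lemma 5 conditionally at the times $0,N,\dots,(J-1)N$ and telescope:
$$
N\sum_{j<J}\mathbb E\|\nabla f(x_{jN})\|^2\le\frac{4\Delta}{3\eta}+\frac{2T\varepsilon^2}3.
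$$
In a window with initial gradient $g$, the first part of Lemma 5 bounds the conditional second moment of every gradient by
$$
\Big(\frac{20\|g\|+\varepsilon}{19}\Big)^2\le\frac{420\|g\|^2+21\varepsilon^2}{361}.
$$
Summing over the windows gives
$$
\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{420}{361}\Big(\frac{4\Delta}{3\eta}+\frac{2T\varepsilon^2}3\Big)+\frac{42}{361}T\varepsilon^2\le\frac{2\Delta}\eta+T\varepsilon^2.
$$
This is (3). Taking $T\ge\max\{1/(\eta L),\,2\Delta/(\eta\varepsilon^2)\}$ gives the query bound. ∎

### A.2 Exact Structure

*Proof of Theorem 2.*

**Step 1 (The Hessian has low rank).** By Rademacher's theorem, $\nabla^2F(\cdot;\xi)$ exists almost everywhere and has operator norm at most $L$. We claim that its rank is at most $k$ almost everywhere. This is trivial if $k\ge d$.

Otherwise, fix $k+1$ coordinates and restrict $\nabla F(\cdot;\xi)$ to any translate of their span. The image has zero $(k+1)$-dimensional measure. By the area formula, the corresponding $k+1$ columns of the Hessian are linearly dependent almost everywhere on that translate. Fubini's theorem and a union over coordinate sets prove the claim.

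Thus $|\operatorname{tr}\nabla^2F|\le Lk$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E_zF(x+\lambda z;\xi)-F(x;\xi)=\int_0^{|\lambda|}t\,\mathbb E_z\operatorname{tr}\nabla^2F(x+tz;\xi)\,dt.$$
Average over $\xi$, and then apply (4) to $f_\lambda-f$. For all real $\lambda$, we obtain
$$
|f_\lambda-f|\le Lk\lambda^2/2,\qquad \|\nabla f_\lambda-\nabla f\|\le L|\lambda|\sqrt{2k}. \tag{11}
$$

**Step 2 (An ideal step).** Fix $x$, let $G=\nabla F(x;\xi)$, and set $y=x-\eta\langle G,z\rangle z$. Smoothness of the samples and Assumption 1 give $\mathbb EG=\nabla f(x)$ and $\mathbb E\|G\|^2\le\|\nabla f(x)\|^2+\sigma^2$ at every $x$.

Put $e=G/\|G\|$, or any fixed unit vector if $G=0$. Let $\zeta=\langle z,e\rangle$, and let $\zeta'$ be an independent standard normal variable. Then $z'=z+(\zeta'-\zeta)e$ is standard Gaussian and independent of $(\xi,\zeta)$, with $\langle z',e\rangle=\zeta'$. For $\lambda=-\eta\zeta\|G\|$,
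$$
y=x+\lambda z'+\lambda(\zeta-\zeta')e.
$$
Expand $f$ around $x+\lambda z'$ and average over $z'$. Smoothness gives $|\mathbb E_{z'}[\zeta'\langle\nabla f(x+\lambda z'),e\rangle]|\le L|\lambda|$. Combining this with (11),
$$
\mathbb E_{z'}f(y)\le f(x)-\eta\zeta^2\langle\nabla f(x),G\rangle+L\lambda^2\Big(\frac k2+|\zeta|\sqrt{2k}+1+\frac{\zeta^2+1}2\Big).
$$
Averaging over $(\xi,\zeta)$ and using the bound on $\eta$ yields
$$\mathbb Ef(y)\le f(x)-\eta\|\nabla f(x)\|^2+Cc\,\eta\,a(x)^2.$$

**Step 3 (Finite differences).** The actual next iterate $x^+$ satisfies $\|x^+-y\|\le\eta L\mu\|z\|^3/2$. Hence $\|x^+-y\|_{L^2}\le Cc\,\eta\varepsilon/\sqrt d$. Also,
$$\|\nabla f(y)\|_{L^2}\le\|\nabla f(x)\|+L\eta\sqrt{d+2}\,\|G\|_{L^2}\le C\sqrt d\,a(x).$$
By smoothness, replacing $y$ with $x^+$ costs at most $Cc\,\eta\,a(x)^2$ in expectation. For small $c$,
$$
\mathbb Ef(x^+)\le f(x)-\tfrac\eta2\big(\|\nabla f(x)\|^2-\varepsilon^2\big).
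$$
Telescoping gives (3). ∎

### A.3 Lower Bound

**Lemma 6 (Adaptive queries span a random subspace).** *Let $U$ be a uniformly random orthogonal matrix and let $D\le d$. Suppose a deterministic algorithm makes at most $D-1$ evaluations of $f(U\,\cdot)$ and outputs $\hat x$. Then $U\hat x$ lies in a uniformly distributed $D$-dimensional subspace.*

*Proof.* Add dummy queries if needed, and treat the output as the $D$-th point. Apply Gram–Schmidt to the points in order. When a point lies in the span of the vectors already chosen, pick a new unit vector by a fixed rule. This gives orthonormal vectors $e_1,\dots,e_D$, with the $j$-th point in the span of $e_1,\dots,e_j$.

By induction, the first $j$ replies, and hence $e_{j+1}$, are determined by $Ue_1,\dots,Ue_j$. Conditionally on these vectors, $U$ is uniform among the orthogonal maps with these prescribed images. So $Ue_{j+1}$ is uniform on the unit sphere of their orthogonal complement. Thus $(Ue_1,\dots,Ue_D)$ is a uniform frame. ∎

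*Proof of Theorem 3.*

**Step 1 (Choice of gradients).** We choose a vector $g$ with $\|g\|=4\varepsilon$ and a compact convex set $K$ with $0\in K\subset(\varepsilon/2)\mathbb B$, such that
$$
\operatorname{conv}\big(\{0\}\cup(g+K)\big)\subset\Gamma,\qquad w(K)^2\gtrsim k\varepsilon^2. \tag{12}
$$

In case 1, let $2g\in\Gamma$ have norm $8\varepsilon$, and let $K=\frac12(\Gamma\cap\varepsilon\mathbb B)$. The inclusion follows from convexity. Symmetry and convexity also give $p_\Gamma\le2h_K/\varepsilon$. By the Gaussian Poincaré inequality, $k\le1+4w(K)^2/\varepsilon^2$, which gives the width bound.

In case 2, let $E_0$ be a subspace of dimension $r\max(m,n)$ consisting of matrices of rank at most $r$, and take $g\in E_0$. Choose whichever of
$$(\varepsilon/2)\mathbb B\cap E_0\qquad\text{and}\qquad3\varepsilon\min(\delta,1/8)\,\mathbb B$$
has the larger width. Every vector in $g+K$ has norm at least $3.5\varepsilon$ and is within $3\delta\varepsilon$ of $E_0$, so it satisfies (b). Since $\Gamma$ is a cone, (12) follows.

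**Step 2 (The instance).** Set
$$
\varphi(y)=\max\{0,\ h_{g+K}(y)+21\varepsilon^2/L\},\qquad f(x)=\min_y\Big\{\varphi(y)+\frac L2\|x-y\|^2\Big\}.
$$
The Moreau envelope $f$ is nonnegative and $L$-smooth, and $f(0)\le21\varepsilon^2/L$. At the minimizer $y$, we have $\nabla f(x)=L(x-y)\in\partial\varphi(y)$. By (12), every gradient lies in $\Gamma$, and it has norm at most $4.5\varepsilon$.

If $h_{g+K}(x)\ge0$, then $h_{g+K}(y)\ge-(4.5\varepsilon)^2/L>-21\varepsilon^2/L$. In that case $\partial\varphi(y)\subset g+K$. Therefore
$$
h_K(x)\ge|\langle g,x\rangle|\quad\Longrightarrow\quad\|\nabla f(x)\|\ge3.5\varepsilon. \tag{13}
$$

Let $\xi$ be Bernoulli with mean $q=21\varepsilon^2/(21\varepsilon^2+\sigma^2)$, and set $F(x;\xi)=\xi f(x)/q$. Since $\|\nabla f\|^2\le21\varepsilon^2$, Assumption 1 holds.

**Step 3 (A random subspace contains no stationary point).** Represent a uniform $D$-dimensional subspace as the range of a $d\times D$ standard Gaussian matrix $M$. The function $h_K$ is nonnegative, sublinear and $(\varepsilon/2)$-Lipschitz.

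Take a $1/3$-net of the unit sphere of $\mathbb R^D$ with at most $7^D$ points. By Gaussian concentration and a union bound, with probability at least $15/16$,
$$|h_K(M\theta)-w(K)|\le\beta:=C\varepsilon\sqrt D$$
at every point $\theta$ of the net. Sublinearity then gives, on the whole sphere,
$$\max_\theta h_K(M\theta)\le\tfrac32\big(w(K)+\beta\big),\qquad\min_\theta h_K(M\theta)\ge\tfrac12\big(w(K)-3\beta\big).$$
By Markov's inequality, $\|M^\top g\|\le16\varepsilon\sqrt D$ with probability at least $15/16$.

Consequently there is an absolute $c_1\in(0,1]$ with the following property. If $D\le c_1w(K)^2/\varepsilon^2$, then with probability at least $7/8$ the premise of (13) holds on the entire subspace. Such a $D$ is at most $d$, because $w(K)^2\le\varepsilon^2d/4$.

**Step 4 (Counting informative queries).** Condition on the algorithm's random seed and on $\xi_1,\dots,\xi_T$, all of which are independent of the rotation $U$. Evaluations with $\xi_t=0$ return zero and carry no information. With probability at least $7/8$, at most $8qT$ of the samples are nonzero. Lemma 6 then applies with $D=2\lfloor8qT\rfloor+1$.

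The hypothesis on $T$ gives $qT\le21ck$. By (12), $D\le c_1w(K)^2/\varepsilon^2$ when $c$ is small and $k\ge C$. Step 3 and (13) now give
$$\|\nabla(f\circ U)(\hat x)\|=\|\nabla f(U\hat x)\|\ge3.5\varepsilon$$
with probability at least $3/4$. ∎
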